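# Negative step sizes force strong convergence of a reflected gradient method for smooth monotone equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the iteration
$$x_{n+1}=x_n-\lambda_nAy_n,\qquad y_{n+1}=x_{n+1}-|\lambda_n|Ay_n,$$
which is Malitsky's unconstrained reflected gradient step whenever $\lambda_n\ge0$. We construct one real sequence $\lambda_n\to0$, negative only on a set of density zero, with the following property. For every monotone mapping on a real Hilbert space that has a zero and a Hölder continuous Fréchet derivative, the iterates converge in norm to a zero from all starting points. The iteration contains no anchor, regularization or momentum term. Hölder continuity may be replaced by any modulus prescribed in advance, and the result extends to accretive mappings on uniformly smooth Banach spaces. No prescribed nonnegative sequence has this property, even for $C^\infty$ convex minimization, and no prescribed real sequence works for all closed convex constraint sets. The construction is slow, and we prove no rate in the number of iterations.

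**Keywords:** Monotone Mappings, Reflected Gradient Method, Strong Convergence, Negative Step Sizes, Pseudocontractive Mappings.

**2020 Mathematics Subject Classification:** 47H05, 47H06, 47J25, 65K15.

## Introduction

Throughout, $H$ is a real Hilbert space and $E$ is a real Banach space. Recall that $A:H\to H$ is *monotone* if $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y$. A mapping $A:E\to E$ is *accretive* if
$$\|x-y\|\le\|x-y+s(Ax-Ay)\|\qquad\forall\,x,y\in E,\ s\ge0.\tag{1}$$
The two notions agree on $H$. A mapping $T$ is *pseudocontractive* if $I-T$ is accretive. We write $Z(A)$ for the set of zeros of $A$.

For a nonempty closed convex set $C\subset H$, the variational inequality problem asks for $x^*\in C$ with
$$\langle Ax^*,x-x^*\rangle\ge0\qquad\forall\,x\in C.\tag{2}$$
When $C=H$, this is the equation $Ax^*=0$.

For monotone Lipschitz $A$, the classical methods are those of Korpelevich [13] and Popov [17]. Malitsky [14] reduced the work per iteration to one projection and one value of $A$ with the scheme
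$$x_{n+1}=P_C(x_n-\lambda_nAy_n),\qquad y_{n+1}=2x_{n+1}-x_n.\tag{3}$$
If (2) is solvable, this scheme converges weakly for small constant steps. Adaptive versions appear in [14, 19].

Ofoedu, Osigwe, Ibeh and Ezeamama [16] sought strong convergence of (3) by letting the step size vary. They obtained it for strongly monotone $A$ and asked when it holds for mappings that are only monotone. Their answer assumes that $\|x_{n+1}-x_n\|$ decays geometrically, which is a hypothesis on the iterates themselves. This leaves the following question.

*Can step sizes alone, chosen before the problem is known, force strong convergence?*

The known examples suggest that they cannot. Strong convergence fails for averaged iterations [9], subgradient flows [2], the proximal point method [10] and alternating projections [12]. Recently, Bauschke and Tung gave simpler examples covering gradient descent [5], and showed that FISTA fails for every choice of nonnegative momentum coefficients [6]. The general remedies we know of add something to the iteration. They use an anchor or regularization term [7, 11], its reformulation as momentum with a correction [22], or projections onto auxiliary half-spaces [4, 21].

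We show that for smooth equations the answer is nevertheless yes, once negative steps are admitted. We extend (3) to real step sizes by
$$x_{n+1}=P_C(x_n-\lambda_nAy_n),\qquad
y_{n+1}=\begin{cases}2x_{n+1}-x_n,&\lambda_n\ge0,\\ x_n,&\lambda_n<0.\end{cases}\tag{4}$$
Without constraints, this reads
$$x_{n+1}=x_n-\lambda_nAy_n,\qquad y_{n+1}=x_{n+1}-|\lambda_n|Ay_n.\tag{5}$$
Our results are as follows.

1. One sequence $\lambda_n\to0$ makes (5) converge strongly to a zero, from all starting points, for every monotone $A$ that has a zero and a Hölder continuous derivative. The sequence depends on no constant of the problem, and its negative terms have density zero (Theorem 2.4).
2. If the sequence may depend on $A$ and $x_0$, the smoothness assumption can be weakened to Gâteaux differentiability and Lipschitz continuity on bounded sets (Theorem 2.5).
3. Every prescribed sequence with summable negative part fails for the gradient of some $C^\infty$ convex function. With constraints, every prescribed real sequence fails for some closed convex set and a constant mapping, in both (3) and (4) (Theorem 3.2).

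The proof follows the resolvent path $u(s)=(I+sA)^{-1}a$, which is known to converge strongly as $s\to\infty$ when $A$ has a zero. Its anchor need not be stored, because $a=u(s)+sAu(s)$. Its tangent is $-(I+sA'(u))^{-1}Au$, the regularized Newton direction studied by Attouch and Svaiter [1].

Our main observation is that (5) can produce this direction. One negative step, followed by successively halved positive steps, returns exactly to its starting point. Perturbing the positive steps gives a displacement along $Q(A'(u))Au$ for any polynomial $Q$ we choose.

The idea that negative steps can repair a first-order method is due, in another setting, to Shugart and Altschuler [20]. They used such steps to make gradient descent-ascent converge on convex-concave problems.

Our theorems describe what step sizes can achieve, and the sequences are far too slow for practical use. We do not know whether Theorem 2.4 holds for all monotone Lipschitz mappings, or with the rule $y_{n+1}=2x_{n+1}-x_n$ kept at negative steps.

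## 1 Preliminaries

**Definition 1.1.** A *gauge* is a function $\omega:[0,\infty[^2\to[0,\infty[$ that is nondecreasing in each variable and satisfies $\omega(R,\delta)\to0$ as $\delta\to0$ for every $R$. For $K\ge1$, let $\mathcal A_\omega(K)$ be the class of Fréchet differentiable accretive mappings $A:E\to E$, on arbitrary real Banach spaces, such that $\|A0\|\le K$, $\|A'(0)\|\le K$ and
$$\|A'(x)-A'(y)\|\le K\,\omega(K+R,\|x-y\|)\qquad\text{whenever }\|x\|,\|y\|\le R.$$
These classes increase with $K$. Their union is denoted by $\mathcal A_\omega$.

Every accretive mapping whose derivative is uniformly continuous on bounded sets lies in some $\mathcal A_\omega$. The single gauge $\omega(R,\delta)=e^R/\log(e+1/\delta)$, with $\omega(R,0)=0$, covers all accretive mappings satisfying
$$\|A'(x)-A'(y)\|\le M(1+\|x\|+\|y\|)^r\|x-y\|^\theta$$
for some $M,r\ge0$ and $\theta\in\,]0,1]$. In particular, $A$ need not be globally Lipschitz.

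The mean value inequality gives a constant $L=L(\omega,K,R)\ge1$ such that, for $A\in\mathcal A_\omega(K)$ and $\|u\|\le R$,
$$\|Au\|\le L,\qquad\|A'(u)\|\le L.\tag{6}$$
For such $A$ and $u$, and for $\|\eta\|\le1$, it also gives
$$\|A(u+\eta)-Au-A'(u)\eta\|\le K\,\omega(K+R+1,\|\eta\|)\,\|\eta\|.\tag{7}$$

**Lemma 1.2.** *Let $A:E\to E$ be continuous and accretive, and let $a\in E$.*

(i) (Martin [15]) *For $s\ge0$, the resolvent $J_s=(I+sA)^{-1}$ is defined on all of $E$ and is nonexpansive.*

(ii) ([3, Chapter 23]) *Suppose $E$ is a Hilbert space and let $s\to\infty$. If $Z(A)\neq\emptyset$, then $J_sa\to P_{Z(A)}a$ in norm. Otherwise $\|J_sa\|\to\infty$.*

(iii) (Reich [18]) *If $E$ is uniformly smooth and $Z(A)\ne\emptyset$, then $J_sa$ converges in norm to a zero of $A$ as $s\to\infty$.*

Two consequences of (1) will be used repeatedly:
$$\|w-J_sa\|\le\|w+sAw-a\|,\qquad \|w\|\le\|w+sAw\|+s\|A0\|.\tag{8}$$
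The first gives $\|J_sa-J_{s'}a'\|\le\|a-a'\|+|s-s'|\,\|AJ_sa\|$, so $(a,s)\mapsto J_sa$ is continuous. Taking difference quotients in (1) shows that a Gâteaux derivative of an accretive mapping is accretive.

**Lemma 1.3.** *Let $L,M\ge1$ and $\delta>0$. Put $\gamma=(2ML)^{-2}$ and*
$$Q_s(z)=\gamma\sum_{j=0}^{p}\bigl(1-\gamma(1+sz)\bigr)^j.$$
*If $(1-2\gamma/3)^{p+1}\le\delta$, then*
$$\|I-(I+sD)Q_s(D)\|\le\delta$$
*for every $s\in[0,M]$ and every accretive linear operator $D$ with $\|D\|\le L$.*

**Proof.** For $t\ge0$ and $v\in E$, accretivity gives
$$\|(I-tD)v\|\le\|(I+tD)(I-tD)v\|\le(1+t^2L^2)\|v\|.$$
Let $G=I-\gamma(I+sD)$. Then $G=(1-\gamma)(I-tD)$ with $t=\gamma s/(1-\gamma)$. Since $\gamma\le1/4$ and $\gamma s^2L^2\le1/4$,
$$\|G\|\le1-\gamma+\frac{\gamma^2s^2L^2}{1-\gamma}\le1-\frac{2\gamma}{3}.$$
Finally, $I-(I+sD)Q_s(D)=G^{p+1}$. ∎

**Lemma 1.4** (Ekeland [8]). *Let $(X,d)$ be a nonempty complete metric space, let $\varphi:X\to\mathbb R$ be continuous and bounded above, and let $\kappa>0$. There is $\bar x\in X$ such that $\varphi(x)-\varphi(\bar x)\le\kappa\,d(x,\bar x)$ for all $x\in X$.*

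## 2 Main Result

We first describe the blocks from which the step sizes are assembled. Fix an integer $p\ge0$ and a number $c>0$, and set
$$c_k=2^{-k}c\quad(0\le k\le p),\qquad c_{p+1}=0,\qquad\tau_k=c_k-c_{k+1}\quad(0\le k\le p).$$
A *block* is a list of step sizes
$$\Lambda(c,d)=(-c,\ \tau_0+d_0,\ \dots,\ \tau_p+d_p,\ 0),\qquad |d_k|<\tau_k.\tag{9}$$
It has $p+3$ entries. Only the first is negative, and all have modulus at most $2c$.

To *run a list from $u$* means to apply (5) with these steps, starting at $x=y=u$. The last step of a block is zero, so its run ends in a state $x=y=u'$. Blocks can therefore be concatenated.

For $b=(b_0,\dots,b_p)\in\mathbb R^{p+1}$, define polynomials by $q_{-1}=q_0=0$ and
$$q_{k+1}(z)=q_k(z)+b_k-\tau_kz\bigl(2q_k(z)-q_{k-1}(z)\bigr),\qquad0\le k\le p.\tag{10}$$

**Lemma 2.1.** *The map $b\mapsto q_{p+1}$ is a linear bijection from $\mathbb R^{p+1}$ onto the real polynomials of degree at most $p$.*

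**Proof.** Linearity is clear. Let $b$ be the $j$th coordinate vector. Then $q_k=0$ for $k\le j$, and $q_{j+1}=1$. Each later step of (10) raises the degree by one and multiplies the leading coefficient by $-2\tau_k\ne0$. Hence $\deg q_{p+1}=p-j$. The images of the coordinate vectors thus have degrees $p,p-1,\dots,0$, so they form a basis. ∎

We write $b(Q)$ for the vector with $q_{p+1}=Q$.

**Lemma 2.2.** *Let $A$ be Lipschitz near $u$ and Gâteaux differentiable at $u$, with $D=A'(u)$. Let $Q$ be a real polynomial of degree at most $p$, and let $s\ge0$. Run $\Lambda(c,h\,b(Q))$ from $u$, and call its end point $u'$. As $h\downarrow0$, all points $x,y$ of the run lie within $c\|Au\|+O(h)$ of $u$, and*
$$u'=u-h\,Q(D)Au+o(h),\tag{11}$$
$$\bigl(u'+(s+h)Au'\bigr)-(u+sAu)=h\bigl(I-(I+sD)Q(D)\bigr)Au+o(h).\tag{12}$$
*For fixed $p$ and $c$, these estimates are uniform over $A\in\mathcal A_\omega(K)$, over $\|u\|\le R$, and over bounded sets of $s$ and $Q$.*

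**Proof.** Put $b=b(Q)$, and take $h$ so small that $|hb_k|<\tau_k$ for all $k$. The negative step produces the state
$$X_0=u+cAu,\qquad Y_0=u.$$
The positive steps then give
$$X_{k+1}=X_k-(\tau_k+hb_k)AY_k,\qquad Y_{k+1}=2X_{k+1}-X_k\qquad(0\le k\le p),$$
and the zero step gives $u'=X_{p+1}$.

Write $X_k=u+c_kAu+\xi_k$, and set $\xi_{-1}=\xi_0=0$. Since $2c_k=c_{k-1}$ for $1\le k\le p$, we have
$$Y_k=u+\eta_k,\qquad\eta_k=2\xi_k-\xi_{k-1}\qquad(0\le k\le p).$$
Substitution gives the exact recursion
$$\xi_{k+1}=\xi_k-hb_kAu-(\tau_k+hb_k)\bigl(A(u+\eta_k)-Au\bigr).\tag{13}$$

We claim that
$$\xi_k=-h\,q_k(D)Au+o(h)\qquad(-1\le k\le p+1).\tag{14}$$
This holds for $k=-1,0$. If it holds up to some $k\le p$, then $\eta_k=hv+o(h)$, where $v=-(2q_k-q_{k-1})(D)Au$. Lipschitz continuity and differentiability give
$$A(u+\eta_k)-Au=hDv+o(h).$$
Comparing (13) with (10), we obtain (14) for $k+1$.

As $c_{p+1}=0$, the case $k=p+1$ is (11). It follows in the same way that $Au'=Au-hDQ(D)Au+o(h)$, and this gives (12). The bound on the points of the run follows from the formulas for $X_k$ and $Y_k$, together with $Y_{p+1}=u-c_pAu+O(h)$.

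For the uniformity statement, $b(Q)$ is bounded by Lemma 2.1, and $Au$ and $D$ are bounded by (6). The finitely many linearization errors are then uniformly $o(h)$ by (7). ∎

The next lemma advances the resolvent parameter by one and leaves the anchor almost unchanged.

**Lemma 2.3.** *Let $\omega$ be a gauge, let $K,R\ge1$ and $\varepsilon\in\,]0,1]$, and let $m\ge0$ be an integer. There is a finite concatenation of blocks, each of length at least $m+3$ and with entries of modulus at most $\varepsilon$, that has the following property.*

*Suppose $A\in\mathcal A_\omega(K)$ and that $a=u+mAu$ satisfies $\|a\|\le R$. Then the run from $u$ ends at a point $u^+$ with*
$$\|u^++(m+1)Au^+-a\|\le\varepsilon.\tag{15}$$
*Moreover, for each state $(x,y)$ of the run there is $s\in[m,m+1]$ with*
$$\|x-J_sa\|<\varepsilon,\qquad\|y-J_sa\|<\varepsilon.\tag{16}$$

**Proof.** Put $R'=R+1+(m+1)K$, and take $L=L(\omega,K,R')$ from (6). Set $c=\varepsilon/(4L)$. Choose $p\ge m$ and polynomials $Q_s$ by Lemma 1.3, with $M=m+1$ and $\delta=\varepsilon/(4L)$. The family $\{Q_s:m\le s\le m+1\}$ is bounded.

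By Lemma 2.2 there is an integer $N$, independent of $A$, for which $h=1/N$ has the following property. If $\|w\|\le R'$ and $s\in[m,m+1]$, then the run of $\Lambda(c,h\,b(Q_s))$ from $w$ stays at distance less than $\varepsilon/2$ from $w$, and its end point $w'$ satisfies
$$\bigl\|\bigl(w'+(s+h)Aw'\bigr)-(w+sAw)\bigr\|\le\varepsilon h/2.\tag{17}$$
Indeed, $c\|Aw\|\le\varepsilon/4$, and the main term in (12) has norm at most $h\delta L=\varepsilon h/4$.

Let $s_i=m+ih$, and concatenate the blocks $\Lambda(c,h\,b(Q_{s_i}))$ for $0\le i<N$. Let $w_0=u,w_1,\dots,w_N$ be the successive end points. We claim that
$$\|w_i+s_iAw_i-a\|\le\varepsilon ih/2\qquad(0\le i\le N).\tag{18}$$
This is clear for $i=0$. If it holds for some $i<N$, then $\|w_i\|\le R'$ by (8). So (17) applies and yields (18) for $i+1$.

The case $i=N$ gives (15). By (8) and (18), $\|w_i-J_{s_i}a\|\le\varepsilon/2$. The block that starts at $w_i$ stays at distance less than $\varepsilon/2$ from $w_i$, which proves (16). ∎

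### 2.1 Strong convergence with one sequence of step sizes

**Theorem 2.4.** *For every gauge $\omega$ there is a real sequence $\lambda_n\to0$, whose negative terms have density zero, with the following property. Let $A:E\to E$ belong to $\mathcal A_\omega$, and let $\{x_n\}$, $\{y_n\}$ be generated by (5) from arbitrary $x_0,y_0\in E$. Then there are $a\in E$ and $s_n\to\infty$ such that*
$$\|x_n-J_{s_n}a\|\to0,\qquad\|y_n-J_{s_n}a\|\to0.\tag{19}$$
*In particular, if $E$ is a Hilbert space, the following hold.*

(i) *If $Z(A)\ne\emptyset$, then $\{x_n\}$ and $\{y_n\}$ converge strongly to the zero $P_{Z(A)}a$.*

(ii) *If $Z(A)=\emptyset$, then $\|x_n\|\to\infty$.*

*Given $K_0\ge1$ and $\varepsilon\in\,]0,1]$, the sequence can also be chosen so that $\|a-x_0\|\le\varepsilon$ whenever $A\in\mathcal A_\omega(K_0)$ and $\|x_0\|\le K_0$.*

**Proof.** Put $K_m=K_0+m$ and $\varepsilon_m=2^{-m-1}\varepsilon$. Begin with $\lambda_0=0$, so that $x_1=y_1=x_0$. The remaining steps are chosen in stages $m=0,1,2,\dots$, each a finite concatenation of blocks.

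Suppose the stages before $m$ have been chosen. For given $A$ and $x_0$, let $u_m$ be the point at which stage $m$ begins, and put
$$a_m=u_m+mAu_m.$$
Only finitely many fixed steps precede $u_m$. By repeated use of (6), there is therefore $R_m\ge1$ such that
$$\|a_m\|\le R_m\qquad\text{whenever }A\in\mathcal A_\omega(K_m)\text{ and }\|x_0\|\le K_m.$$
This bound requires no accuracy of the earlier stages. Let stage $m$ be the list given by Lemma 2.3 for $K_m$, $R_m$, $\varepsilon_m$ and $m$.

The resulting sequence depends only on $\omega$, $K_0$ and $\varepsilon$. In stage $m$ we have $|\lambda_n|\le\varepsilon_m$, so $\lambda_n\to0$. The gaps between consecutive negative terms tend to infinity, so these terms have density zero.

Now fix $A\in\mathcal A_\omega$ and $x_0$. Choose $m_0$ with $A\in\mathcal A_\omega(K_{m_0})$ and $\|x_0\|\le K_{m_0}$. Lemma 2.3 applies at every stage $m\ge m_0$, and (15) gives
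$$\|a_{m+1}-a_m\|\le\varepsilon_m.$$
Hence $a_m$ converges to some $a\in E$, and $\|a_m-a\|\le2\varepsilon_m$ for $m\ge m_0$.

If $(x_n,y_n)$ is produced in stage $m\ge m_0$, take $s_n\in[m,m+1]$ from (16). Since resolvents are nonexpansive,
$$\|x_n-J_{s_n}a\|\le3\varepsilon_m,\qquad\|y_n-J_{s_n}a\|\le3\varepsilon_m.$$
This proves (19). Statements (i) and (ii) follow from Lemma 1.2(ii).

If $A\in\mathcal A_\omega(K_0)$ and $\|x_0\|\le K_0$, we may take $m_0=0$. Since $a_0=x_0$, we then have $\|a-x_0\|\le2\varepsilon_0=\varepsilon$. ∎

### 2.2 Strong convergence for Gâteaux differentiable mappings

Some natural monotone mappings are not Fréchet differentiable. An example is $v\mapsto\phi\circ v$ on $L^2(0,1)$, where $\phi$ is a nondecreasing, nonaffine $C^1$ function with bounded derivative. Such mappings are covered if the step sizes may depend on the problem.

**Theorem 2.5.** *Let $A:H\to H$ be monotone, Lipschitz on bounded sets and Gâteaux differentiable everywhere, with $Z(A)\ne\emptyset$. Let $x_0,y_0\in H$ and $\varepsilon\in\,]0,1]$. There is a real sequence $\lambda_n\to0$, depending on $A$, $x_0$ and $\varepsilon$, for which both sequences in (5) converge strongly to a zero $x^*$ satisfying $\|x^*-P_{Z(A)}x_0\|\le\varepsilon$.*

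**Proof.** We first construct one stage. Fix an integer $m\ge0$, a point $u$ and a tolerance $\sigma\in\,]0,1]$, and put $a=u+mAu$. Let $U$ be the open $\sigma$-neighbourhood of $\{J_sa:m\le s\le m+1\}$.

Consider the runs from $u$ that consist of finitely many blocks, use steps of modulus at most $\sigma$, and keep all their points in $U$. Let $\mathcal R$ be the set of their end points, with $u$ included. Define
$$X=\bigl\{(z,s)\in H\times[m,m+1]:\ \|z-a\|\le\sigma(s-m)/2,\ \ J_sz\in\overline{\mathcal R}\bigr\}.$$
This set is closed and contains $(a,m)$. By Lemma 1.4 there is $(z,s)\in X$ such that
$$s'-s\le\tfrac14\bigl(\|z'-z\|+|s'-s|\bigr)\qquad\forall\,(z',s')\in X.\tag{20}$$

Suppose that $s<m+1$, and let $w=J_sz$. Then $\|w-J_sa\|\le\sigma/2$. By Lemmas 1.3 and 2.2 we can fix $Q$ and a small $c$ so that, for all small $h>0$, the block $\Lambda(c,h\,b(Q))$ has these properties:

- its entries have modulus at most $\sigma$;
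- its run from $w$ stays in $U$;
- its end point $w'$ satisfies $\|z'-z\|\le\sigma h/2$, where $z'=w'+(s+h)Aw'$.

Fix such an $h\le m+1-s$. The run depends continuously on its starting point, $U$ is open, and $w\in\overline{\mathcal R}$. Hence $w'\in\overline{\mathcal R}$, and so $(z',s+h)\in X$. But then (20) gives $h\le h/2$, which is false.

Thus $s=m+1$. A point $u^+\in\mathcal R$ close enough to $J_{m+1}z$ satisfies
$$\|u^++(m+1)Au^+-a\|\le\sigma.$$
A run leading to $u^+$ is the required stage.

Start with $\lambda_0=0$, and concatenate these stages for $m=0,1,\dots$ with $\sigma=2^{-m-1}\varepsilon$. As in Theorem 2.4, the anchors converge to a point $a_\infty$ with $\|a_\infty-x_0\|\le\varepsilon$, and the iterates converge strongly to $x^*=P_{Z(A)}a_\infty$. Should only finitely many stages be nonempty, their common final point is this limit, and we continue with zero steps. The stated bound holds because $P_{Z(A)}$ is nonexpansive. ∎

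## 3 Failure of Strong Convergence

We now show that Theorem 2.4 needs negative steps and does not extend to general constraints. Moving through successive coordinate planes with little loss of norm is an idea of Genel and Lindenstrauss [9], Baillon [2] and Hundal [12].

Let $e_1,e_2,\dots$ be the standard basis of $\ell^2$. For $i\ge1$ and $0\le j<2^{i+3}$, put $\vartheta=j\pi2^{-i-4}$ and form the triple
$$g=\cos\vartheta\,e_i+\sin\vartheta\,e_{i+1},\qquad
\nu=\sin\vartheta\,e_i-\cos\vartheta\,e_{i+1},\qquad\delta=\pi2^{-i-4}.$$
List these triples in lexicographic order of $(i,j)$ as $(g_k,\nu_k,\delta_k)_{k\ge0}$. Then $g_0=e_1$, $g_k\rightharpoonup0$, and
$$g_{k+1}=\cos\delta_k\,g_k-\sin\delta_k\,\nu_k,\qquad\langle\nu_j,g_k\rangle\le0\quad(j\le k).\tag{21}$$
Set $\rho_k=\frac12\prod_{j<k}\cos\delta_j$. Since $\frac12\sum_j\delta_j^2=\pi^2/64<1/4$, we have $\rho_k\ge3/8$.

Let $\psi(t)=e^{-1/t}$ for $t>0$ and $\psi(t)=0$ for $t\le0$, and let $\Psi(t)=\int_0^t\psi$. For $r\in\,]0,1]$, let $\Delta_r$ be the set of nonnegative sequences $\alpha=(\alpha_k)_{k\ge0}$ with $\|\alpha\|_1\le r$. For $\alpha\in\Delta_r$ define
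$$f_\alpha(v)=\sum_k\alpha_k\Psi(\langle\nu_k,v\rangle),\qquad
B_\alpha v=\nabla f_\alpha(v)=\sum_k\alpha_k\psi(\langle\nu_k,v\rangle)\nu_k.$$
The function $f_\alpha$ is convex, of class $C^\infty$, and minimal at $0$. For $l\ge0$, the $l$th derivative of $B_\alpha$ is bounded by $r\|\psi^{(l)}\|_\infty$. Expanding $\langle B_\alpha v,v\rangle$ shows that
$$B_\alpha v=0\ \text{ and }\ \alpha_k>0\quad\Longrightarrow\quad\langle\nu_k,v\rangle\le0.\tag{22}$$

**Lemma 3.1.** *Let $\sigma_n\ge0$ be summable. Suppose that the maps $v_n:\Delta_r\to\ell^2$ are continuous, that $v_0\equiv e_1$, and that for every $n$ and $\alpha$,*
$$v_{n+1}(\alpha)=v_n(\alpha)-\kappa B_\alpha w\qquad\text{for some }w\in\ell^2\text{ and }\kappa\ge-\sigma_n.$$
*Then, for some $\alpha\in\Delta_r$, the sequence $\{v_n(\alpha)\}$ does not converge strongly to a zero of $B_\alpha$.*

**Proof.** Assume that it does so for every $\alpha$. Choose $n_0$ with $\Sigma:=\sum_{n\ge n_0}\sigma_n\le1/8$, and put $\Sigma_n=\sum_{n_0\le l<n}\sigma_l$.

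We construct increasing indices $n_k$, radii $0<r_{k+1}\le r_k/2$, and points $\alpha^k\in\Delta_r$ supported on $\{0,\dots,k-1\}$, such that
$$\langle v_{n_k}(\alpha),g_k\rangle>\rho_k-\Sigma_{n_k}\qquad\text{if }\alpha\in\Delta_r\text{ and }\|\alpha-\alpha^k\|_1\le r_k.\tag{23}$$
For $k=0$, take $\alpha^0=0$. Since $v_{n_0}(0)=g_0$, continuity provides $r_0\le r$.

Given the data at level $k$, obtain $\alpha^{k+1}$ from $\alpha^k$ by setting coordinate $k$ equal to $r_k/2$. By (21),
$$-1\le\langle B_{\alpha^{k+1}}w,g_k\rangle\le0\qquad\forall\,w\in\ell^2.$$
Hence $\langle v_n(\alpha^{k+1}),g_k\rangle+\Sigma_n$ is nondecreasing for $n\ge n_0$. By (23), the limit $z$ of $v_n(\alpha^{k+1})$ satisfies $\langle z,g_k\rangle>\rho_k-\Sigma$. Also $\langle z,\nu_k\rangle\le0$ by (22). Therefore (21) gives
$$\langle z,g_{k+1}\rangle>\rho_{k+1}-\Sigma.$$
A large $n_{k+1}$, followed by a small $r_{k+1}$, now gives (23) at level $k+1$.

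The limit $\alpha=\lim\alpha^k$ lies in $\Delta_r$ and satisfies $\|\alpha-\alpha^k\|_1\le r_k$ for every $k$. Thus $\langle v_{n_k}(\alpha),g_k\rangle>1/4$ for every $k$. Since $g_k\rightharpoonup0$, the sequence $\{v_n(\alpha)\}$ cannot converge strongly. This contradicts our assumption. ∎

**Theorem 3.2.** *Let $\{\lambda_n\}$ be a real sequence.*

(i) *Suppose $\sum_n\max\{-\lambda_n,0\}<\infty$, and let $L>0$. There is a convex $C^\infty$ function on $\ell^2$ whose gradient $A$ is $L$-Lipschitz, has bounded derivatives of all orders and vanishes at $0$, such that the sequence $\{x_n\}$ generated by (5) from $x_0=y_0=e_1$ does not converge strongly to a zero of $A$.*

(ii) *With no assumption on $\{\lambda_n\}$, there are a closed convex set $C\subset\ell^2\times\mathbb R$, a constant mapping $A$ and a point $x_0\in C$ such that (2) is solvable, but the sequence $\{x_n\}$ generated by (3) or (4) does not converge strongly to a solution.*

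**Proof.** (i) Choose $r\in\,]0,1]$ with $r\|\psi'\|_\infty\le L$. Let $v_n(\alpha)$ be the iterate $x_n$ for $A=B_\alpha$. It is continuous in $\alpha$, because $(\alpha,v)\mapsto B_\alpha v$ is continuous. Apply Lemma 3.1 with $\sigma_n=\max\{-\lambda_n,0\}$.

(ii) For $\alpha\in\Delta_1$, let $C_\alpha$ be the epigraph of $f_\alpha$. Take $A\equiv(0,1)$ and $x_0=(e_1,1)\in C_\alpha$. The solution set of (2) is $Z(B_\alpha)\times\{0\}$.

Let $v_n(\alpha)$ be the first component of $x_n$. Every outward normal to $C_\alpha$ at $(v,t)$ is a nonnegative multiple of $(B_\alpha v,-1)$. So, whatever the sign of $\lambda_n$,
$$v_{n+1}(\alpha)=v_n(\alpha)-\kappa B_\alpha v_{n+1}(\alpha)\qquad\text{for some }\kappa\ge0.$$

It remains to check continuity in $\alpha$. Let $w=P_{C_\alpha}z$ and $w'=P_{C_{\alpha'}}z$. Both sets contain $0$, so $w$, $w'$, $z-w$ and $z-w'$ all have norm at most $\|z\|$. Put $t=\|\alpha-\alpha'\|_1\|z\|$. Since
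$$|f_\alpha(v)-f_{\alpha'}(v)|\le\|\alpha-\alpha'\|_1\|v\|,$$
we have $w'+(0,t)\in C_\alpha$ and $w+(0,t)\in C_{\alpha'}$. Adding the two projection inequalities gives $\|w-w'\|^2\le2t\|z\|$.

Hence $(\alpha,z)\mapsto P_{C_\alpha}z$ is continuous, and so is every $v_n$. Apply Lemma 3.1 with $\sigma_n=0$. ∎

## 4 Applications

In this section $\omega$ is a fixed gauge, and $\{\lambda_n\}$ is the sequence of Theorem 2.4.

### 4.1 Zeros of accretive mappings and fixed points of pseudocontractions

**Corollary 4.1.** *Let $E$ be uniformly smooth, and let $A:E\to E$ belong to $\mathcal A_\omega$ and have a zero. Then (5) converges strongly to a zero of $A$ from all starting points.*

**Proof.** Combine (19) with Lemma 1.2(iii). ∎

**Corollary 4.2.** *Let $E$ be uniformly smooth, for instance $L^p$ with $1<p<\infty$. Let $T:E\to E$ be a pseudocontraction with a fixed point, and suppose $I-T\in\mathcal A_\omega$. Then*
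$$x_{n+1}=x_n-\lambda_n(y_n-Ty_n),\qquad y_{n+1}=x_{n+1}-|\lambda_n|(y_n-Ty_n)$$
*converges strongly to a fixed point of $T$ from all starting points.*

**Proof.** Apply Corollary 4.1 to $A=I-T$. ∎

### 4.2 Variational inequalities and equilibrium problems with affine constraints

**Corollary 4.3.** *Let $C$ be a closed affine subspace of $H$, let $A:H\to H$ belong to $\mathcal A_\omega$, and suppose (2) is solvable. For all $x_0,y_0\in C$, the iteration (4) converges strongly to a solution of (2).*

**Proof.** Write $C=d+V$ with $V$ a closed linear subspace, and define $\tilde Av=P_VA(d+v)$ on $V$. Then $\tilde A\in\mathcal A_\omega$, and $d+v$ solves (2) exactly when $\tilde Av=0$. The points $x_n-d$ and $y_n-d$ satisfy (5) for $\tilde A$, so Theorem 2.4 applies. ∎

Let $F:H\times H\to\mathbb R$ satisfy $F(x,x)=0$ and $F(x,y)+F(y,x)\le0$, with each $F(x,\cdot)$ convex and differentiable. The equilibrium problem on $C$ asks for $x^*\in C$ such that $F(x^*,y)\ge0$ for all $y\in C$. Let $Ax$ be the gradient of $F(x,\cdot)$ at $x$. Convexity gives $\langle Ax,y-x\rangle\le F(x,y)$, so $A$ is monotone.

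**Corollary 4.4.** *Suppose that $C$ is a closed affine subspace, that this mapping $A$ lies in $\mathcal A_\omega$, and that an equilibrium exists. For all $x_0,y_0\in C$, the iteration (4) converges strongly to an equilibrium.*

**Proof.** A point $x^*\in C$ is an equilibrium exactly when it minimizes $F(x^*,\cdot)$ on $C$, that is, when it solves (2). Apply Corollary 4.3. ∎

## 5 Numerical Example

We illustrate one block in exact arithmetic, using the mapping from [16]:
$$A(v_1,v_2)=(2v_1-v_2+1,\ v_1+2v_2).$$
Let $D$ be its linear part. Take $p=1$ and $b=(1,-1)$, so that (10) gives $Q(z)=-cz$. Since $A$ is affine, (13) shows that the block $(-c,\ c/2+h,\ c/2-h,\ 0)$ sends $u$ exactly to
$$u'=u+h(c-2h)\,DAu.$$
For $u=(1,2)$, $c=0.2$ and $h=0.01$, the run is as follows.

| Step size | $x$ | $y$ |
|---|---|---|
| start | $(1,\ 2)$ | $(1,\ 2)$ |
| $-0.2$ | $(1.2,\ 3)$ | $(1,\ 2)$ |
| $0.11$ | $(1.09,\ 2.45)$ | $(0.98,\ 1.9)$ |
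| $0.09$ | $(0.9946,\ 2.0198)$ | $(0.8992,\ 1.5896)$ |
| $0$ | $(0.9946,\ 2.0198)$ | $(0.9946,\ 2.0198)$ |

The step sizes sum to zero, so the motion along $Au=(1,5)$ cancels. What remains is a displacement along $DAu=(-3,11)$. By Lemmas 2.1 and 2.2, longer blocks produce, to first order in $h$, every direction $D^jAu$ with either sign.
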